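# LIMIT SETS OF A SELF-ADAPTIVE ALGORITHM FOR THE INCONSISTENT SPLIT VARIATIONAL INCLUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive algorithm of Xiong, Ma and Zhang when the split variational inclusion problem may have no solution. The limit of the step-sizes then acts as a penalty parameter: every weak cluster point of a bounded non-terminating run solves the corresponding penalized inclusion. The run itself need not converge. In $\mathbb R^d$, $d\ge2$, the cluster sets of such runs are exactly the continua contained in a hyperplane. Each of them is obtained from an open set of starting points, for a suitable convex split minimization problem. In a Hilbert space of dimension at least two, the algorithm converges weakly on all problems whose penalized inclusions are solvable if and only if its parameters satisfy $\tau_1\|A\|^2\le\mu$, in which case the step-size never changes. We also construct a semialgebraic problem in $\mathbb R^3$ on which, for suitable parameters, a run spirals toward a circle.

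**Keywords.** Cluster set; Inconsistent problem; Projection and contraction method; Self-adaptive step-size; Split variational inclusion problem.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$ be maximal monotone. The split variational inclusion problem (in short, SVIP) of Moudafi [1] asks for

$$x^*\in H_1\quad\text{with}\quad 0\in B_1(x^*)\ \text{ and }\ 0\in B_2(Ax^*). \tag{1.1}$$

Denote its solution set by $\Omega$. For $\beta>0$, write $J_\beta^{B}=(I+\beta B)^{-1}$ and

$$G=(I-J_\beta^{B_2})A,\qquad F=A^*G.$$

In 2012, Byrne et al. [2] solved (1.1) by the iteration

$$x_{n+1}=J_\beta^{B_1}(x_n-\tau Fx_n),\qquad 0<\tau<2/\|A\|^2. \tag{1.2}$$

Small errors in the data can make $\Omega$ empty. Iteration (1.2) remains meaningful in that case, because it is the forward-backward method for the *penalized inclusion*

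$$0\in T_\tau x:=\beta B_1x+\tau Fx. \tag{1.3}$$

It converges weakly to a point of $S_\tau:=T_\tau^{-1}(0)$ whenever this set is nonempty [3]. For the split feasibility problem, this goes back to Byrne [4]. In general $S_\tau$ depends on $\tau$. For example, if $H_1=H_2=\mathbb R$, $A=B_1=I$ and $B_2$ is the normal cone of $\{1\}$, then $S_\tau=\{\tau/(\beta+\tau)\}$.

Later methods avoid the use of $\|A\|$; see, e.g., Moudafi and Thakur [5]. In 2021, Xiong, Ma and Zhang [6] combined a projection and contraction step (cf. [7]) with a non-increasing self-adaptive step-size $\tau_n$ (cf. [8]). Their method is Algorithm 3.1 below, and their analysis assumes $\Omega\ne\emptyset$. The method adapts $\tau_n$ but keeps $\beta$ fixed. So, when $\Omega=\emptyset$, a change of step-size can change the problem being solved, and the iterates decide when this happens. This leads to the following question.

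*What can the iterates of this algorithm accumulate to when the SVIP has no solution?*

We obtain four results on non-terminating runs.

1. The weak cluster points of a bounded run lie in $S_{\tau_*}$, where $\tau_*=\lim\tau_n$. No rate of convergence of $\tau_n$ is needed (Theorem 3.3).
2. In $\mathbb R^d$, $d\ge2$, the cluster sets of bounded runs are exactly the continua lying in a hyperplane (Corollary 3.6). All of them occur for convex minimization problems and open sets of starting points (Theorem 3.5).
3. If $\dim H_1\ge2$, weak convergence on all problems with $S_\tau\neq\emptyset$ for every $\tau>0$ is equivalent to $\tau_1\|A\|^2\le\mu$, where $\mu$ is the constant in the step-size rule (Corollary 3.7). Thus such a guarantee requires a bound on the norm that the rule was designed to avoid.
4. For suitable parameters, convergence can fail even when $B_1$ is semialgebraic and the second inclusion is a single linear equation (Theorem 3.8).

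The closest earlier results that we know concern parameters prescribed in advance. Cabot [9] studied the proximal method with a slowly vanishing convex term, and the proof of Theorem 3.4(ii) uses a distance argument of his type. Torralba [10] and Bolte and Pauwels [11] constructed convex problems with badly behaved regularization or central paths. From them we take the idea of letting the minimizers zigzag. Tao [12] obtained a circle of cluster points for a variable-smoothing method for nonconvex problems, by prescribing a spiral and extending the data. Theorem 3.8 also proceeds by prescribing and extending.

In our setting the operators must be monotone and the parameter sequence cannot be imposed: the problem has to make the algorithm generate it. To our knowledge, neither the failure of convergence caused by this step-size rule nor the description of its cluster sets has appeared before.

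## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $D(T)$ for the domain of an operator $T$, and $N_C$ for the normal cone of a closed convex set $C$.

**Definition 2.1.** A *continuum* is a nonempty, norm-compact, connected set. A *hyperplane* is a set $\{x:\langle p,x\rangle=b\}$ with $p\ne0$. The *cluster set* of a sequence is the set of norm limits of its subsequences. An operator on $\mathbb R^d$ is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

**Lemma 2.2.** [3] *Let $T,T'$ be maximal monotone operators on a real Hilbert space.*

(i) *The maps $J_\beta^T$ and $I-J_\beta^T$ are everywhere defined and firmly nonexpansive.*

(ii) *The set $T^{-1}(0)$ is closed and convex. If $a_n\in Ty_n$, $a_n\to0$ and $y_n\rightharpoonup y$, then $0\in Ty$.*

(iii) *If $D(T)\cap\operatorname{int}D(T')\ne\emptyset$, then $T+T'$ is maximal monotone.*

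(iv) *If $D(T)$ is bounded, then $T$ is surjective.*

(v) *Every nondecreasing 1-Lipschitz map $\mathbb R\to\mathbb R$ is the proximal map of a proper lower semicontinuous convex function.*

**Lemma 2.3.** [3] (i) (Opial) *Let $S\ne\emptyset$. If $\lim\|x_n-s\|$ exists for each $s\in S$, and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

(ii) (Ostrowski) *The cluster set of a bounded sequence in $\mathbb R^d$ with $x_{n+1}-x_n\to0$ is a continuum.*

**Lemma 2.4.** *Every nonempty semialgebraic monotone set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ lies in the graph of a semialgebraic maximal monotone operator.*

*Proof.* The set $\{(y+\xi,y-\xi):(y,\xi)\in\Gamma\}$ is the graph of a semialgebraic 1-Lipschitz map on a subset of $\mathbb R^d$. By Aschenbrenner and Fischer [13, Theorem A], this map has a semialgebraic 1-Lipschitz extension $R:\mathbb R^d\to\mathbb R^d$. The set $\{(\frac{x+Rx}2,\frac{x-Rx}2):x\in\mathbb R^d\}$ contains $\Gamma$ and is maximal monotone by Minty's theorem. □

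By Lemma 2.2, $F$ is monotone and $\|A\|^2$-Lipschitz, $T_\tau$ is maximal monotone, and

$$\langle a-a',y-y'\rangle\ge\tau\|Gy-Gy'\|^2,\qquad a\in T_\tau y,\ a'\in T_\tau y'. \tag{2.1}$$

In particular, $G$ and $F$ are constant on $S_\tau$. If $\Omega\ne\emptyset$, these constants are zero and $S_\tau=\Omega$.

## 3. Main Results

The following assumptions hold throughout this section.

(i) The operator $A:H_1\to H_2$ is bounded, linear and nonzero.

(ii) The operators $B_1,B_2$ are maximal monotone, and $\Omega$ may be empty.

(iii) We have $\beta>0$, $\tau_1>0$, $\mu\in(0,1)$, $\alpha\in(1,2)$, $\alpha_n\in(0,1)$ and $\alpha_n\to0$.

The further condition $\sum\alpha_n=\infty$ of [6] is allowed but not needed.

**Algorithm 3.1.** [6] *Choose $x_1\in H_1$. For $n\ge1$, perform the following steps.*

**Step 1.** *Set $y_n=J_\beta^{B_1}(x_n-\tau_nFx_n)$ and $d_n=x_n-y_n-\tau_n(Fx_n-Fy_n)$. Stop if $d_n=0$.*

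**Step 2.** *Set $\eta_n=\langle x_n-y_n,d_n\rangle/\|d_n\|^2$ and $z_n=x_n-\alpha\eta_nd_n$.*

**Step 3.** *Set $x_{n+1}=\alpha_nx_n+(1-\alpha_n)z_n$ and*

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|x_n-y_n\|}{\|Fx_n-Fy_n\|}\Big\}, \tag{3.1}$$

*where the quotient is $+\infty$ if $Fx_n=Fy_n$.*

Put $r_n=x_n-y_n$, $\lambda_n=\alpha(1-\alpha_n)$ and $\gamma_n=\lambda_n\eta_n$, so that $x_{n+1}=x_n-\gamma_nd_n$. The point $y_n$ is characterized by

$$\xi_n:=r_n-\tau_nFx_n\in\beta B_1y_n, \tag{3.2}$$

and $d_n=\xi_n+\tau_nFy_n\in T_{\tau_n}y_n$. Thus $d_n=0$ gives $y_n\in S_{\tau_n}$. In [6] the sequence is constant from such an index on, which we treat as termination. A *run* means a sequence $\{x_n\}$ for which the algorithm never stops.

**Lemma 3.2.** *For every run, $\tau_n\downarrow\tau_*\ge\min\{\tau_1,\mu/\|A\|^2\}$. Moreover, there are $n_0$ and $c>0$ such that, for all $n\ge n_0$, we have $c\le\gamma_n\le1/c$, $\|d_n\|\le2\|r_n\|$, and*

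$$\|x_{n+1}-s\|^2\le\|x_n-s\|^2-c\|r_n\|^2-2\gamma_n\langle d_n,y_n-s\rangle,\qquad\forall s\in H_1. \tag{3.3}$$

*Proof.* This is the usual projection and contraction estimate. The quotient in (3.1) is at least $\mu/\|A\|^2$, which gives the first assertion. Let $\nu=(1+\mu)/2$. Since $\tau_n/\tau_{n+1}\to1$, (3.1) yields $\|d_n-r_n\|\le\nu\|r_n\|$ for large $n$. Hence

$$\langle r_n,d_n\rangle\ge(1-\nu)\|r_n\|^2,\qquad(1-\nu)\|r_n\|\le\|d_n\|\le2\|r_n\|,$$

and so $(1-\nu)/4\le\eta_n\le1/(1-\nu)$. Also $0<\inf_k\lambda_k\le\lambda_n\le\alpha<2$. It remains to apply these bounds to the identity

$$\|x_{n+1}-s\|^2=\|x_n-s\|^2-\gamma_n(2-\lambda_n)\langle r_n,d_n\rangle-2\gamma_n\langle d_n,y_n-s\rangle.\qquad\square$$

For a given run, write $\varepsilon_n=\tau_n-\tau_*$, $T=T_{\tau_*}$ and $S=S_{\tau_*}$. Then

$$\tilde d_n:=d_n-\varepsilon_nFy_n\in Ty_n. \tag{3.4}$$

The sequence $\{\varepsilon_n\}$ need not be summable, so the Fejér argument of [6] is not available.

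**Theorem 3.3.** *Let $\{x_n\}$ be a bounded run. Then $S\ne\emptyset$, $x_n-y_n\to0$, $x_{n+1}-x_n\to0$, and every weak cluster point of $\{x_n\}$ belongs to $S$. Furthermore, $Gx_n=Ax_n-J_\beta^{B_2}Ax_n$ converges strongly to the value of $G$ on $S$.*

*Proof.* The sequences $\{y_n\}$ and $\{Fy_n\}$ are bounded. All indices below are at least $n_0$, and $M$ denotes constants independent of the indices. There are three steps.

**Step 1.** We show that $S\ne\emptyset$.

Let $a\in Ts$. By (3.4), $\langle d_n,y_n-s\rangle\ge\langle a,y_n-s\rangle-M\varepsilon_n$, where $M$ depends on $s$. Summing (3.3), we get

$$\sum_{n=n_0}^N\gamma_n\langle a,y_n-s\rangle\le M\Big(1+\sum_{n=n_0}^N\varepsilon_n\Big)=o(N).$$

Let $\bar y$ be a weak cluster point of the averages $\sum_{n_0}^N\gamma_ny_n/\sum_{n_0}^N\gamma_n$. Then $\langle a,\bar y-s\rangle\le0$ whenever $a\in Ts$. Maximality gives $0\in T\bar y$.

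Fix $\bar s\in S$. Taking $s=\bar s$ and $a=0$ above, and summing (3.3) over $N+1$ consecutive indices, we obtain

$$\limsup_{n\to\infty}\sum_{m=n-N}^n\|r_m\|^2\le M, \tag{3.5}$$

with $M$ independent of $N$.

**Step 2.** We show that

$$\|r_n\|^2\le M(n-m+1)(\|r_m\|^2+\varepsilon_m),\qquad m\le n. \tag{3.6}$$

We compare the run with an exact proximal sequence, a device familiar from the theory surveyed in [14]. Let $w_m=y_m$ and $w_{k+1}=J^T_{\gamma_k}w_k$ for $k\geq m$. Put $\omega_{m-1}=\tilde d_m$ and $\omega_k=(w_k-w_{k+1})/\gamma_k$. Then $\omega_k\in Tw_{k+1}$ for $k\ge m-1$. Monotonicity gives $\langle\omega_{k-1}-\omega_k,\omega_k\rangle\ge0$, so $\|\omega_k\|\le\|\tilde d_m\|$. Also $\|w_k-\bar s\|\le\|y_m-\bar s\|\le M$. Therefore

$$\langle d_k,y_k-w_{k+1}\rangle\ge\langle\omega_k,y_k-w_{k+1}\rangle-M\varepsilon_k.$$

Since $w_k=w_{k+1}+\gamma_k\omega_k$, we also have

$$\|x_k-w_{k+1}\|^2\le\|x_k-w_k\|^2+2\gamma_k\langle\omega_k,x_k-w_{k+1}\rangle.$$

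Inserting both estimates in (3.3) with $s=w_{k+1}$ gives

$$\begin{aligned}\|x_{k+1}-w_{k+1}\|^2&\le\|x_k-w_k\|^2-c\|r_k\|^2+2\gamma_k\langle\omega_k,r_k\rangle+M\varepsilon_k\\&\le\|x_k-w_k\|^2-\tfrac c2\|r_k\|^2+M(\|\tilde d_m\|^2+\varepsilon_m).\end{aligned}$$

Here $\|x_m-w_m\|=\|r_m\|$ and $\|\tilde d_m\|^2\le M(\|r_m\|^2+\varepsilon_m)$. Summation over $m\le k\le n$ proves (3.6).

**Step 3.** We show that $r_n\to0$ and conclude.

Divide (3.6) by $n-m+1$ and sum over $n-N\le m\le n$. By (3.5),

$$\Big(1+\frac12+\dots+\frac1{N+1}\Big)\limsup_{n\to\infty}\|r_n\|^2\le M$$

for every $N$. Hence $r_n\to0$. It follows that $d_n$, $\tilde d_n$ and $x_{n+1}-x_n$ tend to zero. By (3.4) and Lemma 2.2(ii), all weak cluster points lie in $S$. Finally, (2.1) gives $\tau_*\|Gy_n-G\bar s\|^2\le\langle\tilde d_n,y_n-\bar s\rangle\to0$, while $\|Gx_n-Gy_n\|\le\|A\|\|r_n\|\to0$. □

**Theorem 3.4.** *Let $\{x_n\}$ be a run with $S\ne\emptyset$, and let $p$ be the value of $F$ on $S$.*

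(i) *The run converges weakly to a point of $S$ if $\sum\varepsilon_n<\infty$. It also does so if $\langle p,y-s\rangle\ge0$ for all $y\in D(B_1)$ and $s\in S$, and in particular if $\Omega\ne\emptyset$.*

(ii) *If $\dim H_1<\infty$ and the run is bounded, then its cluster set is a continuum contained in a hyperplane.*

*Proof.* Let $s\in S$. Then $-\tau_*p\in\beta B_1s$. By (3.2) and the monotonicity of $B_1$ and $F$, we have $\langle d_n,y_n-s\rangle\ge\varepsilon_n\langle p,y_n-s\rangle$. Thus

$$\|x_{n+1}-s\|^2\le\|x_n-s\|^2-c\|r_n\|^2-2\gamma_n\varepsilon_n\langle p,y_n-s\rangle,\qquad n\ge n_0. \tag{3.7}$$

(i) Since $\|y_n-s\|\le\|x_n-s\|+\|r_n\|$, (3.7) and Young's inequality give

$$\|x_{n+1}-s\|^2\le(1+M\varepsilon_n)\|x_n-s\|^2+M\varepsilon_n.$$

So $\lim\|x_n-s\|$ exists if $\sum\varepsilon_n<\infty$. Under the second condition, it exists directly by (3.7). In both cases the run is bounded, and Theorem 3.3 and Lemma 2.3(i) apply.

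(ii) The cluster set $K$ is a continuum in $S$ by Theorem 3.3 and Lemma 2.3(ii). If $p=0$, it is a point by (i). Suppose that $p\ne0$, and set

$$b=\min_{x\in K}\langle p,x\rangle,\qquad P=\{x\in\operatorname{conv}K:\langle p,x\rangle=b\},\qquad\pi_n=\operatorname{dist}(x_n,P).$$

The set $P$ is a compact convex subset of $S$. It meets $K$, so $\liminf\pi_n=0$.

Fix $\delta>0$. For all large $n$, the inequality $\pi_n\ge\delta$ implies $\langle p,y_n\rangle\ge b$. Otherwise a subsequence with $\pi_n\ge\delta$ would converge to some $x\in K$ with $\langle p,x\rangle\le b$, that is, to a point of $P$.

Now take for $s$ in (3.7) the projection of $x_n$ onto $P$. For large $n$, we see that $\pi_n\ge\delta$ implies $\pi_{n+1}\le\pi_n$. Since $x_{n+1}-x_n\to0$, eventually $\pi_{n+1}\le\max\{\pi_n,2\delta\}$. Hence $\limsup\pi_n\le2\delta$. As $\delta$ is arbitrary, $K\subset P$. □

The next theorem shows that there is no further restriction on the cluster set.

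**Theorem 3.5.** *Let $\dim H_1\ge2$, and fix $A$ and the parameters of Algorithm 3.1. Let $e'\in H_2$ be a unit vector with $\tau_1\|A^*e'\|^2>\mu$, and let $K$ be a continuum in a hyperplane orthogonal to $A^*e'$. Then there are a continuous coercive convex function $f$ on $H_1$, a proper lower semicontinuous convex function $g$ on $H_2$, and a nonempty open set $U\subset H_1$ such that, for $B_1=\partial f$ and $B_2=\partial g$:*

(i) *each inclusion in (1.1) is solvable separately, $\Omega=\emptyset$, and $S_\tau\ne\emptyset$ for every $\tau>0$;*

(ii) *every $x_1\in U$ generates a bounded run with cluster set $K$.*

*Proof.* Put $\ell=\|A^*e'\|^2$ and $e=A^*e'/\sqrt\ell$. Write $x=(v,u)\in\mathbb R\times e^\perp$, and call $v=\langle x,e\rangle$ the *height* of $x$. Then $K=\{v_\infty\}\times K_0$. Let $D=\operatorname{diam}K_0$.

We first prescribe the iterates and then build $g$ and $f$. In stage $k$, the run crosses slowly from one point of $K_0$ to the next. It then meets a short interval on which $F$ is steep. This lowers the step-size, which drives the run to the next stage. The proof has five steps.

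**Step 1.** We prescribe the iterates.

Any two points of the connected set $K_0$ are joined by finite chains in $K_0$ with arbitrarily short links. Concatenating chains through finer and finer finite nets gives points $a_k\in K_0$ such that $\|a_k-a_{k+1}\|\to0$ and every tail of $\{a_k\}$ is dense in $K_0$.

Choose $t_\infty$ with $\max\{\mu/\ell,\mu\tau_1\}<t_\infty<\tau_1$, and set

$$t_k=t_\infty+2^{1-k}(\tau_1-t_\infty),\qquad\delta_k=t_k-t_{k+1}.$$

Recall that $\lambda_n\to\alpha>1$. Let $n_1$ be the first index with $\lambda_{n_1}>1$. Choose $\theta>0$ and $n_2>n_1$ such that $\lambda_n\ge1+\theta$ for all $n\ge n_2$.

Divide the indices $n>n_1$ into consecutive stages. Stage $k$ consists of a nonempty block $I_k$ of *crossing* steps, then one *trigger* step, then one *descent* step. Put

$$\Lambda_k=\sum_{n\in I_k}\lambda_n,\qquad q_k=\frac{a_k-a_{k+1}}{\Lambda_k}.$$

We take $I_k$ so long that its last index is at least $n_2$ and

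$$D\|q_k\|\le\theta\delta_k^2/4. \tag{3.8}$$

In particular, $\Lambda_k>1$. Let $\rho_k=\min\{\delta_k/2,\,2^{-k}/\Lambda_k\}$, and define

$$p_1=1,\qquad p_{k+1}=p_k+\frac{\mu\rho_k}{t_{k+1}},\qquad\sigma_k=t_kp_k+\rho_k,$$

$$\Delta_k=\sigma_k-t_{k+1}p_{k+1}=\delta_kp_k+(1-\mu)\rho_k.$$

The sequence $\{p_k\}$ is increasing and bounded, $\sum\Delta_k<\infty$, and

$$\Delta_k\ge\delta_k,\qquad\sigma_k-\sigma_{k+1}=\Delta_k-\rho_{k+1}\ge\delta_k/2. \tag{3.9}$$

In stage $k$, define $r_n$ and $\tau_n$ by the following table. Its last three columns will be verified in Step 2.

| step | $r_n$ | $\tau_n$ | $Fx_n$ | $Fy_n$ | $\xi_n=r_n-\tau_nFx_n$ |
|---|---|---|---|---|---|
| crossing | $(\rho_k,q_k)$ | $t_k$ | $-p_ke$ | $-p_ke$ | $(\sigma_k,q_k)$ |
| trigger | $(\rho_k,0)$ | $t_k$ | $-p_ke$ | $-p_{k+1}e$ | $(\sigma_k,0)$ |
| descent | $(\Delta_k,0)$ | $t_{k+1}$ | $-p_{k+1}e$ | $-p_{k+1}e$ | $(\sigma_k,0)$ |

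The number $v_0=v_\infty+\sum_{n>n_1}\lambda_n\langle r_n,e\rangle$ is finite, since stage $k$ contributes at most $(\Lambda_k+2)\rho_k+2\Delta_k$. Put $x^\circ=(v_0,a_1)$ and

$$x_{n_1+1}=x^\circ,\qquad y_n=x_n-r_n,\qquad x_{n+1}=x_n-\lambda_nr_n\qquad(n>n_1). \tag{3.10}$$

The heights of $x_n$ decrease to $v_\infty$. At the trigger step of stage $k$, we have $x_n=(b_k,a_{k+1})$ for some $b_k$. Since the last $\lambda_n$ of $I_k$ exceeds $1$, all points $x_n,y_n$ with $n\in I_k$ have the form

$$(b_k,a_{k+1})+s(\rho_k,q_k),\qquad0\le s\le\Lambda_k. \tag{3.11}$$

So, throughout stage $k$, the second components of $x_n$ and $y_n$ lie in $[a_k,a_{k+1}]$. It follows that both sequences are bounded and that the cluster set of $\{x_n\}$ is $K$.

**Step 2.** We construct $g$.

All $x_n,y_n$ before the trigger step of stage $k$ have height at least $b_k$. All those after it have height less than $b_k-\rho_k$, because $\lambda_n>1$ at that step. In particular, the intervals $[b_k-\rho_k,b_k]$ are disjoint.

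Let $h:\mathbb R\to\mathbb R$ be the Lipschitz function with $h(v_0)=-1$ whose derivative is $\mu/t_{k+1}$ on $(b_k-\rho_k,b_k)$, is $\ell$ on $(v_0+1,\infty)$, and is zero almost everywhere else. Then $h$ is nondecreasing, is $\ell$-Lipschitz, and has a zero. Moreover,

$$h(b_k)=-p_k,\qquad h(b_k-\rho_k)=-p_{k+1},\qquad h=-1\ \text{ on }[v_0,v_0+1].$$

Put $\tilde h(t)=h(t/\sqrt\ell)/\sqrt\ell$. By Lemma 2.2(v), $I-\tilde h=J_\beta^{\partial g_0}$ for a proper lower semicontinuous convex function $g_0$ on $\mathbb R$. Let $g(z)=g_0(\langle z,e'\rangle)$. Then

$$Gx=\tilde h(\langle Ax,e'\rangle)e',\qquad F(v,u)=h(v)e.$$

This verifies the table. Since $G$ has a zero, the inclusion $0\in B_2(Ax)$ is solvable.

**Step 3.** We construct a Lipschitz convex function $\psi$ with $\xi_n\in\partial\psi(y_n)$ for all $n>n_1$.

Let $m_k+\theta\delta_k/2$ be the height of $y_n$ at the descent step of stage $k$. All earlier points $y_j$ are higher. The next iterate $x_{n+1}$ is lower than this $y_n$ by $(\lambda_n-1)\Delta_k\ge\theta\delta_k$. Consequently, the height $w$ of any $y_j$ satisfies

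$$w\ge m_k+\theta\delta_k/2\ \text{ in stages }\le k,\qquad w\le m_k-\theta\delta_k/2\ \text{ in stages }>k. \tag{3.12}$$

Define affine functions $L_k$ of slope $\sigma_k$ by $L_1(v)=\sigma_1v$ and

$$L_k(v)-L_{k+1}(v)=(\sigma_k-\sigma_{k+1})(v-m_k).$$

Set

$$\psi_k(v,u)=L_k(v)+\max\{0,\langle q_k,u-a_{k+1}\rangle\},\qquad\psi=\sup_k\psi_k.$$

Let $y_n=(w,u)$ belong to stage $k$. By (3.9) and (3.12), the difference $L_i(w)-L_{i+1}(w)$ is at least $\theta\delta_i^2/4$ for $i\ge k$, and at most $-\theta\delta_i^2/4$ for $i<k$. As $\{\delta_i\}$ decreases, we obtain

$$L_k(w)-L_j(w)\ge\theta\delta_j^2/4,\qquad j\ne k.$$

Since $\|u-a_{j+1}\|\le D$, (3.8) gives $\psi_j(y_n)\le L_k(w)\le\psi_k(y_n)$. Hence $\psi(y_n)=\psi_k(y_n)$ and $\partial\psi_k(y_n)\subset\partial\psi(y_n)$. The $\psi_k$ are uniformly Lipschitz and their supremum is finite at $y_n$, so $\psi$ is finite and Lipschitz.

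At a crossing step, $u-a_{k+1}$ is a nonnegative multiple of $q_k$ by (3.11), so $(\sigma_k,q_k)\in\partial\psi_k(y_n)$. At the other two steps, $u=a_{k+1}$, so $(\sigma_k,0)\in\partial\psi_k(y_n)$. These are the vectors $\xi_n$ of the table.

**Step 4.** We construct $f$ and check that the algorithm follows (3.10).

Let $\lambda^*=\lambda_{n_1}>1$, and set

$$\chi(y)=\frac{\|y-x^\circ\|^2}{2(\lambda^*-1)}+\tau_1\langle y,e\rangle-M,\qquad f=\frac1\beta\max\{\psi,\chi\}.$$

Here $M$ is so large that $\chi(y_n)<\psi(y_n)$ for all $n>n_1$. Then (3.2) holds for these $n$. So, if the algorithm reaches the prescribed pair $(x_n,\tau_n)$, it computes the prescribed $y_n$.

At crossing and descent steps, $Fx_n=Fy_n$. Thus $d_n=r_n\ne0$, $\eta_n=1$ and $\tau_{n+1}=\tau_n$. At a trigger step,

$$Fx_n-Fy_n=\frac{\mu}{t_{k+1}}r_n,\qquad d_n=\Big(1-\frac{\mu t_k}{t_{k+1}}\Big)r_n\ne0,$$

because $t_{k+1}>\mu\tau_1\geq\mu t_k$. Thus $\eta_nd_n=r_n$, and (3.1) gives $\tau_{n+1}=t_{k+1}$. In every case $x_{n+1}=x_n-\lambda_nr_n$. By induction, the algorithm follows (3.10) once $x_{n_1+1}=x^\circ$ and $\tau_{n_1+1}=\tau_1$.

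The function $f$ grows quadratically, and $F$ is the gradient of a convex function that is bounded below. Hence $f$ has a minimizer and every $S_\tau$ is nonempty.

**Step 5.** We construct $U$.

Since $\psi$ is Lipschitz, there is $R>0$ such that $\chi(y)>\psi(y)$ whenever $\|y-x^\circ\|\ge R$. Put

$$s_0=\Big(1-\frac1{\lambda^*}\Big)\prod_{j<n_1}\Big(1-\frac{\lambda_j}{\lambda^*}\Big)>0,$$

$$U=\{x:\ v_0<\langle x,e\rangle<v_0+1,\ \|x-x^\circ\|>R/s_0\}.$$

The set $U$ is open, and it is nonempty because $\dim H_1\ge2$. For $x_1\in U$ and $n\le n_1$, define

$$y_n-x^\circ=\Big(1-\frac1{\lambda^*}\Big)(x_n-x^\circ),\qquad x_{n+1}-x^\circ=\Big(1-\frac{\lambda_n}{\lambda^*}\Big)(x_n-x^\circ).$$

For $n\le n_1$, both $x_n$ and $y_n$ have the form $x^\circ+s(x_1-x^\circ)$ with $s_0\le s\le1$. Therefore $Fx_n=Fy_n=-e$, and

$$x_n-y_n-\tau_1Fx_n=\frac{y_n-x^\circ}{\lambda^*-1}+\tau_1e=\nabla\chi(y_n)\in\beta\partial f(y_n).$$

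Here $d_n=r_n=(x_n-x^\circ)/\lambda^*\ne0$. So these are the first iterates of the algorithm, the step-size remains $\tau_1$, and $x_{n_1+1}=x^\circ$. Together with Steps 1 and 4, this proves (ii).

Finally, $\|Fx_n\|\ge1$ along these runs. If $\Omega$ were nonempty, Theorem 3.3 would give $Fx_n\to0$. Hence $\Omega=\emptyset$. □

**Corollary 3.6.** *Let $d\ge2$, and fix the parameters of Algorithm 3.1. A set $K\subset\mathbb R^d$ is the cluster set of a bounded run, for some SVIP with $H_1=\mathbb R^d$, if and only if $K$ is a continuum contained in a hyperplane.*

*Proof.* Necessity follows from Theorems 3.3 and 3.4(ii). For sufficiency, let $e$ be a unit normal of the hyperplane. Apply Theorem 3.5 with $H_2=\mathbb R$ and $Ax=a\langle e,x\rangle$, where $\tau_1a^2>\mu$. □

**Corollary 3.7.** *Let $\dim H_1\ge2$, and fix $A$ and the parameters of Algorithm 3.1. The following are equivalent.*

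(a) *Every run converges weakly, for all maximal monotone $B_1,B_2$ such that $S_\tau\ne\emptyset$ for each $\tau>0$.*

(b) *$\tau_1\|A\|^2\le\mu$.*

*Proof.* Under (b), Lemma 3.2 gives $\tau_n\equiv\tau_1$, and Theorem 3.4(i) applies. If (b) fails, some unit vector $e'$ satisfies $\tau_1\|A^*e'\|^2>\mu$. Apply Theorem 3.5 with $K$ a nondegenerate segment. □

The functions in Theorem 3.5 have infinitely many pieces. The next example has a finite algebraic description, and $F$ is affine.

**Theorem 3.8.** *Let $\beta>0$, $\mu\in(0,1)$ and $\alpha\in(1,2)$. Let $A:\mathbb R^3\to\mathbb R$ be the first coordinate, and let $B_2=N_{\{2\}}$. There are a positive integer $N$ and a semialgebraic maximal monotone operator $B_1$ on $\mathbb R^3$, with $S_\tau\ne\emptyset$ for all $\tau>0$, such that the following holds. For $\alpha_n=1/(n+N)$ and suitable $x_1$ and $\tau_1$, Algorithm 3.1 generates the step-sizes*

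$$\tau_n=1+(n+N)^{-1/8}$$

*and a bounded run whose cluster set is a circle.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Then $F(v,u)=(v-2,0)$. There are three steps.

**Step 1.** We prescribe part of the graph of $\beta B_1$.

For large real $t$, define the following functions, omitting the argument $t$ where possible:

$$a=t^{-1/8},\qquad R=1+t^{-1/2},\qquad\kappa=\sqrt{\mu^{-2}(1+a(t+1))^2-1},$$

$$\gamma=\alpha\Big(1-\frac1t\Big)\frac{\kappa^2-a}{\kappa^2+a^2},\qquad\rho=\frac{a(t)-a(t+1)}{\gamma a}.$$

As $t\to\infty$, we have $\kappa\to\kappa_\infty=\sqrt{\mu^{-2}-1}>0$, $\gamma\to\alpha$ and $\rho\sim1/(8\alpha t)$. Define $q(t)\in\mathbb C$ by

$$\operatorname{Re}q=\frac{R(t)^2-R(t+1)^2+\gamma^2\kappa^2\rho^2}{2\gamma R(t)}\sim\frac{t^{-3/2}}{2\alpha},$$

$$\operatorname{Im}q=\sqrt{\kappa^2\rho^2-(\operatorname{Re}q)^2}\sim\frac{\kappa_\infty}{8\alpha t}.$$

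Then

$$|q|=\kappa\rho,\qquad|R-\gamma q|=R(t+1). \tag{3.13}$$

Put $w=a+\rho$, $\sigma=(1+a)(2-a)-\rho$, and

$$\Gamma=\Big\{\big((w,(R-q)\zeta),\ (\sigma,q\zeta)\big):\ t\ge N,\ \zeta\in\mathbb C,\ |\zeta|=1\Big\}.$$

All these functions are given by radicals and do not depend on $N$. For large $N$, the set $\Gamma$ is therefore well defined, bounded and semialgebraic.

**Step 2.** We show that $\Gamma$ is monotone for large $N$.

Let $m=q/(R-q)$. Then $m=O(1/t)$ and

$$\operatorname{Re}m=\frac{R\operatorname{Re}q-|q|^2}{|R-q|^2}\sim\frac{a^{12}}{2\alpha}.$$

Semialgebraic functions of one variable have convergent Puiseux expansions at infinity, which can be differentiated termwise. Hence $d\rho/dt$ and $dm/dt$ are $O(t^{-2})$, whereas $da/dt=-\frac18t^{-9/8}$.

Let $N\le t_1\le t_2$, and use subscripts for the values at $t_1,t_2$. For large $N$, these derivative estimates give

$$w_1-w_2\ge\tfrac12(a_1-a_2),\qquad\sigma_1-\sigma_2\ge\tfrac12(a_1-a_2),$$

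$$|m_1-m_2|\le M(a_1^8-a_2^8)\le8Ma_1^7(a_1-a_2),$$

with $M$ independent of $N$. Let $Z_i=(R_i-q_i)\zeta_i$ with $|\zeta_i|=1$. Then $q_i\zeta_i=m_iZ_i$ and $|Z_i|\le2$. For the real inner product of $\mathbb C$,

$$\begin{aligned}\langle m_1Z_1-m_2Z_2,Z_1-Z_2\rangle&\ge\operatorname{Re}m_1\,|Z_1-Z_2|^2-2|m_1-m_2|\,|Z_1-Z_2|\\&\ge-\frac{|m_1-m_2|^2}{\operatorname{Re}m_1}\ \ge\ -M'a_1^2(a_1-a_2)^2,\end{aligned}$$

with $M'$ independent of $N$. On the other hand, $(\sigma_1-\sigma_2)(w_1-w_2)\ge\frac14(a_1-a_2)^2$. So $\Gamma$ is monotone once $M'N^{-1/4}\le\frac14$.

By Lemma 2.4, $\Gamma$ extends to a semialgebraic maximal monotone operator $\tilde B$. Let $C$ be a closed ball whose interior contains the domain of $\Gamma$, and set $B_1=(\tilde B+N_C)/\beta$. This operator is semialgebraic, and $\Gamma$ lies in the graph of $\beta B_1$. By Lemma 2.2(iii) and (iv), it is maximal monotone and every $S_\tau$ is nonempty.

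**Step 3.** We identify the run.

Let $t=n+N$, and suppose that $\tau_n=1+a$ and $x_n=(a,R\zeta_n)$ with $|\zeta_n|=1$. For $n=1$, we take this as the initial condition, with $\zeta_1=1$. For the point $y=(w,(R-q)\zeta_n)$, we have

$$x_n-y-\tau_nFx_n=(\sigma,q\zeta_n)\in\beta B_1y.$$

Hence $y_n=y$ by (3.2), and

$$r_n=(-\rho,q\zeta_n),\qquad Fx_n-Fy_n=(-\rho,0),\qquad d_n=(a\rho,q\zeta_n)\ne0.$$

By (3.13), $\eta_n=(\kappa^2-a)/(\kappa^2+a^2)$, so $\gamma_n=\gamma(t)$. The quotient in (3.1) equals $\mu\sqrt{1+\kappa^2}=1+a(t+1)$, which is less than $\tau_n$. Therefore

$$\tau_{n+1}=1+a(t+1),\qquad x_{n+1}=\big(a(t+1),R(t+1)\zeta_{n+1}\big),\qquad\zeta_{n+1}=\frac{R-\gamma q}{R(t+1)}\zeta_n.$$

Again by (3.13), $|\zeta_{n+1}|=1$, which closes the induction.

The principal argument of $\zeta_{n+1}/\zeta_n$ is asymptotic to $-\kappa_\infty/(8n)$. These angles tend to zero and their sum is $-\infty$. So the cluster set of $\{x_n\}$ is $\{0\}\times\{u:|u|=1\}$. □

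**Remark 3.9.** The failure of convergence comes from adapting $\tau_n$ while the resolvent parameter of $B_1$ stays fixed. Suppose that $J_\beta^{B_1}$ is replaced by $J_{\beta\tau_n}^{B_1}$ in Step 1 of the algorithm, as is usual for the sum of two operators. Then $d_n\in\tau_nT_1y_n$, and Lemma 3.2 is unchanged. If $S_1\ne\emptyset$, (3.3) shows that $r_n\to0$ and that $\lim\|x_n-s\|$ exists for $s\in S_1$. By Lemmas 2.2(ii) and 2.3(i), every run then converges weakly to a point of $S_1$, with no knowledge of $\|A\|$.

**Remark 3.10.** The problems in Theorems 3.5 and 3.8 depend on the parameters of the algorithm. We do not claim that their behavior persists when these parameters are perturbed. We also do not classify weak cluster sets in infinite dimension.

## 4. Applications

### 4.1. The split minimization problem

Let $B_1=\partial f$ and $B_2=\partial g$, where $f,g$ are proper, lower semicontinuous and convex. The Moreau envelope

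$$g_\beta(z)=\min_{w\in H_2}\Big\{g(w)+\frac1{2\beta}\|w-z\|^2\Big\}$$

satisfies $F=\beta\nabla(g_\beta\circ A)$. Hence $T_\tau=\beta\,\partial\Phi_\tau$ and $S_\tau=\operatorname{argmin}\Phi_\tau$, where $\Phi_\tau=f+\tau\,g_\beta\circ A$.

**Theorem 4.1.** *Under the standing assumptions of Section 3, every bounded run satisfies $\Phi_{\tau_*}(y_n)\to\min\Phi_{\tau_*}$, and its weak cluster points minimize $\Phi_{\tau_*}$. Every bounded run converges if $\dim H_1=1$. If $H_1=H_2=\mathbb R^2$, $A=I$ and $\tau_1>\mu$, there are $f,g$ for which all runs from a nonempty open set are bounded and fail to converge.*

*Proof.* For $s\in S$, (3.4) gives

$$0\le\Phi_{\tau_*}(y_n)-\Phi_{\tau_*}(s)\le\beta^{-1}\langle\tilde d_n,y_n-s\rangle\to0.$$

The other assertions follow from Theorems 3.3, 3.4(ii) and 3.5. □

### 4.2. The split feasibility problem

Let $B_1=N_C$ and $B_2=N_Q$, where $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex. Then

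$$S_\tau=\operatorname*{argmin}_{x\in C}\operatorname{dist}(Ax,Q)$$

for every $\tau>0$. Algorithm 3.1 is now a projection and contraction method for one fixed variational inequality. The following statement is thus of the classical type (cf. [4, 7]), and we record it for contrast with Theorem 4.1.

**Theorem 4.2.** *Under the standing assumptions of Section 3, if $\operatorname{dist}(Ax,Q)$ attains its minimum over $C$, then every run converges weakly to a minimizer. Otherwise every run is unbounded.*

*Proof.* If $s\in S$ and $p=Fs$, then $-p\in N_C(s)$. So $\langle p,y-s\rangle\ge0$ for all $y\in C=D(B_1)$, and Theorem 3.4(i) applies. The second assertion follows from Theorem 3.3. □
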